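\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\title{A Necessary and Sufficient Condition for the Exact Moment Closure of Polynomial Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic differential equations on $\R^n$, driven by Brownian motion, whose drift and noise vector fields are polynomial. We show that the moments of such an equation are finite and obey closed linear equations at every order if and only if the equation is super-linearizable, i.e., its sample paths are projections of those of a linear stochastic equation. When the vector fields satisfy the Lie algebra rank condition at every point, this happens if and only if, in suitable polynomial coordinates, every cycle of the weighted dependency graph has constant weight. Under this hypothesis, the sufficient condition of Belabbas and Chen is thus also necessary up to a change of coordinates, which is false in the absence of noise. For nondegenerate additive noise, we describe all drifts with finite, closed moments and give a terminating algorithm that recognizes them.
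\end{abstract}

\section{Introduction}

Carleman~\cite{carleman} and Koopman~\cite{koopman} observed in the 1930s that a nonlinear differential equation acts linearly on functions of its state. For an equation driven by noise, this observation produces the moment equations. They form an infinite linear system, in which the derivative of a moment usually involves moments of higher order. Reducing this hierarchy to a finite one is the moment closure problem~\cite{kuehn}. Most work on it concerns approximations. We determine here when no approximation is needed.

We study the system
\begin{equation}\label{eq:sys}
dx=f_0(x)\,dt+\sum_{j=1}^r f_j(x)\circ dW_j,\qquad x\in\R^n,
\end{equation}
where the $f_j$ are real polynomial vector fields and the $W_j$ are independent standard Brownian motions. We use the Stratonovich form because it behaves well under changes of coordinates. Every It\^o equation with polynomial coefficients can be written in this form.

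For a simple instance of exact closure, take
\[
dx_1=(-x_1+x_2^2)\,dt,\qquad dx_2=-x_2\,dt+dW.
\]
With the observable $p:=x_2^2$, these equations become
\[
dx_1=(-x_1+p)\,dt,\qquad dx_2=-x_2\,dt+dW,\qquad dp=-2p\,dt+2x_2\circ dW.
\]
All coefficients are now affine in the state, and we call such an equation \emph{linear}. The moments of a linear equation close at every order~\cite{brockett}, and hence so do those of $(x_1,x_2)$.

Without noise, this way of adjoining observables is called super-linearization. Belabbas and Chen~\cite{bc} proved that it is possible whenever every cycle of the weighted dependency graph has constant weight, and left the converse for future work. Harshana and Belabbas~\cite{hb} asked whether every super-linearizable system meets this condition after a polynomial change of coordinates. An example of Bass~\cite{bass}, recalled below, shows that it need not. For control systems, linear lifts were characterized by Fliess and Kupka~\cite{fk}, and Lie-algebraic conditions were obtained recently in~\cite{rigidity,ks}.

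With noise, the results that we know of are sufficient conditions. The theory of polynomial processes~\cite{ckt,fl} assumes that the generator does not raise degrees. Sontag and Singh~\cite{ss} proved closure for feedforward reaction networks. Closest to our setting, Feng, An, Zhan and Xu~\cite{feng} proved closure for the equations that they call pro-solvable. These are exactly the systems~\eqref{eq:sys} that meet the cycle condition in the given coordinates.

We prove two converses. First, if the moments of~\eqref{eq:sys} are finite and close at every order, then the system can be linearized path by path, as in the example. Second, if in addition the Lie algebra rank condition holds everywhere, then the cycle condition holds in suitable polynomial coordinates. For such systems, feeding linear blocks forward through polynomials is therefore the only source of exact closure. We also classify the case of nondegenerate additive noise, which contains systems that are not pro-solvable in any linear coordinates.

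Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs and an algorithm, and Section~\ref{sec:summary} lists what remains open.

\medskip
\noindent\emph{Terminology and notation used.}
We let $\cP:=\R[x_1,\ldots,x_n]$, and $\cP_\nu$ is the subspace of polynomials of degree at most $\nu$. For a subspace $V\subseteq\cP$, the span of the products of $k$ elements of $V$ is denoted by $V^k$. We write $\cL_j$ for the Lie derivative along $f_j$, and $\partial_v$ for the derivative along a constant vector $v$. The generator of~\eqref{eq:sys} is
\[
\cA:=\cL_0+\tfrac12\textstyle\sum_{j=1}^r\cL_j^2 .
\]
Expectation for the solution with $x(0)=\xi$ is denoted by $\E_\xi$. A \emph{polynomial change of coordinates} is a polynomial map of $\R^n$ with a polynomial inverse. The \emph{rank condition} holds at a point if the Lie algebra generated by $f_0,\ldots,f_r$ spans $\R^n$ at that point.

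\section{Statement of the Results}\label{sec:results}

We say that the solution starting at $\xi$ has \emph{finite moments} if it does not explode and $\sup_{t\le T}\E_\xi|x(t)|^k<\infty$ for all $k$ and $T$. For $h\in\cP$, It\^o's formula
\begin{equation}\label{eq:ito}
dh(x)=\cA h(x)\,dt+\sum_{j=1}^r\cL_jh(x)\,dW_j
\end{equation}
then gives the moment equations
\begin{equation}\label{eq:moment}
\frac{d}{dt}\,\E_\xi\,h(x(t))=\E_\xi\,(\cA h)(x(t)).
\end{equation}

\begin{definition}[Closed moments]\label{def:closed}
The moment equations \emph{close at order $\nu$} if $\cP_\nu$ lies in a finite-dimensional $\cA$-invariant subspace of $\cP$. System~\eqref{eq:sys} has \emph{closed moments} if its solutions have finite moments for all $\xi\in\R^n$ and its moment equations close at every order.
\end{definition}

The invariant subspace may contain polynomials of any degree. Nothing would be gained by allowing other functions. Indeed, if $\E_\xi h(x(t))$ is an output of a finite linear system that does not depend on $\xi$, then it is annihilated by $\chi(d/dt)$ for a fixed nonzero polynomial $\chi$. Evaluating at $t=0$ and using~\eqref{eq:moment} gives $\chi(\cA)h=0$.

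The next definition extends that of~\cite{bc}.

\begin{definition}[Super-linearization]
System~\eqref{eq:sys} is \emph{super-linearizable} if there are a map $p:\R^n\to\R^m$ and a linear equation
\begin{equation}\label{eq:lin}
dz=(A_0z+D_0)\,dt+\sum_{j=1}^r(A_jz+D_j)\circ dW_j,\qquad z\in\R^{n+m},
\end{equation}
with the following property. For every $\xi\in\R^n$, the first $n$ entries of the solution with $z(0)=(\xi,p(\xi))$ solve~\eqref{eq:sys} for all $t\ge0$, almost surely.
\end{definition}

Let $\cO$ be the smallest subspace of $\cP$ that contains $\cP_1$ and is invariant under each of $\cL_0,\ldots,\cL_r$.

\begin{theorem}\label{thm:path}
For system~\eqref{eq:sys}, the following are equivalent:
\begin{enumerate}
\item[(i)] The system has closed moments.
\item[(ii)] There is a finite-dimensional space $V$ of polynomials, containing $\cP_1$, such that $V$ and $V^2$ are $\cA$-invariant.
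\item[(iii)] The system is super-linearizable.
\item[(iv)] The space $\cO$ is finite-dimensional.
\end{enumerate}
\end{theorem}

Item (ii) says that the mean and covariance of some lifted state obey closed equations, and it involves no integrability assumption. The main implication is from (i) to (iv), which passes from the single operator $\cA$ to all words in $\cL_0,\ldots,\cL_r$. It depends on positivity: with complex coefficients, the choice $f_0=0$, $f_2=\sqrt{-1}\,f_1$ would give $\cA=0$ for any $f_1$.

\begin{definition}[Weighted dependency graph]
The \emph{weighted dependency graph} (WDG) of~\eqref{eq:sys} has nodes $v_1,\ldots,v_n$. For each $j=0,\ldots,r$ with $\partial f_{j,k}/\partial x_i\ne0$, it has an edge from $v_i$ to $v_k$ with this polynomial as its weight. The system satisfies the \emph{cycle condition} if the product of the weights along every directed cycle, self-loops included, is constant.
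\end{definition}

Parallel edges are allowed. For $r=0$, we recover the graph and the condition of~\cite{bc}.

\begin{example}\label{ex:main}
We add noise to a vector field considered in~\cite{hb}:
\begin{equation}\label{eq:ex}
\begin{cases}
dx_1=(x_2+x_1^2)\,dt+dW_1,\\
dx_2=-2x_1(x_2+x_1^2)\,dt+dW_2.
\end{cases}
\end{equation}
The self-loop at $v_1$ has weight $2x_1$, so the cycle condition fails. It fails in all linear coordinates, because it would force the Jacobian determinant of the drift to be constant, and this determinant is $2(x_2+x_1^2)$. In the coordinates $(x_1,\,x_2+x_1^2)$, however, the system is linear.
\end{example}

Our main result is that, under the rank condition, a change of coordinates of this kind always accounts for closure.

\begin{theorem}\label{thm:main}
Suppose that system~\eqref{eq:sys} satisfies the rank condition at every point of $\R^n$. Then it has closed moments if and only if it satisfies the cycle condition after a polynomial change of coordinates.
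\end{theorem}

The hypothesis holds for elliptic noise and, more generally, whenever H\"ormander's bracket condition holds everywhere. It is not enough to assume it on a dense open set.

\begin{example}\label{ex:bass}
On $\R^3$, let $q:=x_1x_3+x_2^2$ and
\[
f_0:=q\cdot(0,x_1,-2x_2),\qquad f_1:=(x_1,0,-x_3),\qquad f_2:=(x_1,x_2,x_3).
\]
The space $\cO$ is spanned by $\cP_1$, $qx_1$, $qx_2$ and $q^2x_1$, so the system has closed moments. Since $\det(f_0,f_1,f_2)=-2x_1q^2$, the rank condition holds on a dense open set. The derivation $\cL_0$ is locally nilpotent. If $f_0$ had the block form~\eqref{eq:cascade} below in some polynomial coordinates, its diagonal blocks would be nilpotent, and a further linear change would make $f_0$ strictly triangular. Bass~\cite{bass} proved that no polynomial change of coordinates does this.

Thus $\dot x=f_0(x)$ is super-linearizable, but fails the cycle condition in all polynomial coordinates. By Theorem~\ref{thm:main}, no system~\eqref{eq:sys} with this $f_0$ has both closed moments and the rank condition everywhere.
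\end{example}

For two standard noise models, we can say more. The first characterizes the condition of~\cite{bc} with no change of coordinates.

\begin{theorem}\label{thm:mult}
Let $f$ be a polynomial vector field and let $\sigma_1,\ldots,\sigma_n$ be nonzero reals. The system
\[
dx=f(x)\,dt+\operatorname{diag}(\sigma_1x_1,\ldots,\sigma_nx_n)\circ dW
\]
has closed moments if and only if $\dot x=f(x)$ satisfies the cycle condition.
\end{theorem}

The second model is additive noise. We split $x$ into blocks $x^k\in\R^{n_k}$, and we regard each $\R^{n_k}$ as a subspace of $\R^n$.

\begin{theorem}\label{thm:add}
Let $f$ be a polynomial vector field of degree at most $d$, where $d\ge2$, and let $\Sigma$ be a constant matrix of rank $n$. The system $dx=f(x)\,dt+\Sigma\,dW$ has closed moments if and only if, after a linear change of coordinates, there is a splitting $x=(x^1,\ldots,x^\ell)$ such that each block $f^k$ depends only on $x^1,\ldots,x^k$ and
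\begin{equation}\label{eq:twist}
\frac{\partial f^k}{\partial x^k}(x)=e^{-C_k(x)}A_k\,e^{C_k(x)}-C_k(f(x)).
\end{equation}
Here $A_k$ is a constant matrix, and $C_k:\R^n\to\R^{n_k\times n_k}$ is a linear map such that
\begin{enumerate}
\item[(a)] $C_k(x)$ depends only on $x^1,\ldots,x^k$;
\item[(b)] the values of $C_k$ are nilpotent and commute with each other;
\item[(c)] $C_k(u)v=C_k(v)u$ for all $u,v\in\R^{n_k}$.
\end{enumerate}
In that case, the change of coordinates in Theorem~\ref{thm:main} can be chosen of degree at most $n$, and every element of $\cO$ has degree at most $(d+1)^n$.
\end{theorem}

The cycle condition is the special case in which all $C_k$ vanish.

\section{Proofs of the Theorems and an Algorithm}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:path}}

We begin with a sharper form of the main implication. It uses only finitely many orders, and only initial states in an open cone, such as the positive orthant. The idea is that the growth of the mean square in the initial state bounds the degree of every element of $\cO$. The estimate in Step~3 is the usual relation between variance and the carr\'e du champ~\cite{bgl}.

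\begin{proposition}\label{prop:key}
Let $s,e\ge1$ be integers, with $\deg f_j\le e$ for $j=1,\ldots,r$. Suppose that
\begin{enumerate}
\item[(1)] the solutions starting in some nonempty open cone $\Omega$ have finite moments;
\item[(2)] $\cA^k|x|^2\in\cP_{2s}$ for all $k\ge0$;
\item[(3)] the moment equations close at order $s+e-1$.
\end{enumerate}
Then $\cO\subseteq\cP_s$.
\end{proposition}

\begin{proof}
Let $\cP^{\rm fin}$ be the space of $h\in\cP$ for which $V_h:=\operatorname{span}\{\cA^kh:k\ge0\}$ is finite-dimensional. For such $h$, put $h_\tau:=e^{\tau\cA}h\in V_h$. Let $\xi\in\Omega$. By It\^o's formula, the process $t\mapsto h_{T-t}(x(t))$ has no drift on $[0,T]$, and by (1) it is a martingale. With $\mathcal F_t$ the Brownian filtration, we thus have
\begin{equation}\label{eq:cond}
h_\tau(x(t))=\E_\xi\big[h(x(t+\tau))\mid\mathcal F_t\big]\qquad\text{for }t,\tau\ge0.
\end{equation}
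Set
\[
\|h\|_{T,\xi}^2:=\int_0^T\E_\xi\big[h(x(t))^2\big]\,dt .
\]
Let $\cE$ be the vector space of those $h\in\cP^{\rm fin}$ such that, for every $T>0$,
\begin{equation}\label{eq:growth}
\sup_{\xi\in\Omega}\ (1+|\xi|)^{-s}\,\|h\|_{T,\xi}<\infty .
\end{equation}
By (2) and~\eqref{eq:cond}, $\E_\xi|x(t)|^2$ is a polynomial in $\xi\in\Omega$ of degree at most $2s$, with coefficients continuous in $t$. Together with (3), this gives $\cP_1\subseteq\cE$. Now fix $h\in\cE$.

\smallskip
\noindent\emph{Step 1: $\cA h\in\cE$.}
Jensen's inequality and~\eqref{eq:cond} give $\|h_\tau\|_{T,\xi}\le\|h\|_{T+\tau,\xi}$. Hence the curve $\tau\mapsto h_\tau$, $\tau\ge0$, stays in the finite-dimensional space $\cE\cap V_h$. So does its derivative at $0$, which is $\cA h$.

\smallskip
\noindent\emph{Step 2: $h\in\cP_s$.}
By~\eqref{eq:cond} and the Cauchy--Schwarz inequality,
\[
\Big|\int_0^Th_t(\xi)\,dt\Big|\le\sqrt T\,\|h\|_{T,\xi}\qquad\text{for }\xi\in\Omega.
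\]
A polynomial bounded by a multiple of $(1+|\xi|)^s$ on an open cone has degree at most $s$. Thus $\int_0^Th_t\,dt\in\cP_s$ for all $T>0$. Dividing by $T$ and letting $T\to0$ gives $h\in\cP_s$.

\smallskip
\noindent\emph{Step 3: $\cL_jh\in\cE$ for $j=1,\ldots,r$.}
By~\eqref{eq:ito} and the It\^o isometry,
\[
\sum_{j=1}^r\|\cL_jh\|_{\tau,\xi}^2=\E_\xi\Big[\Big(h(x(\tau))-h(\xi)-\int_0^\tau\cA h(x(t))\,dt\Big)^2\Big].
\]
The left side is nondecreasing in $\tau$. Averaging over $\tau\in[T,T+1]$, we obtain
\[
\sum_{j=1}^r\|\cL_jh\|_{T,\xi}^2\le3\|h\|_{T+1,\xi}^2+3h(\xi)^2+3(T+1)\|\cA h\|_{T+1,\xi}^2 .
\]
By Steps 1 and 2, each $\cL_jh$ satisfies~\eqref{eq:growth}. By Step 2, its degree is at most $s+e-1$, so it lies in $\cP^{\rm fin}$ by (3). Hence $\cL_jh\in\cE$.

\smallskip
The space $\cE$ is therefore invariant under $\cA,\cL_1,\ldots,\cL_r$, and so also under $\cL_0=\cA-\frac12\sum_{j\ge1}\cL_j^2$. We conclude that $\cO\subseteq\cE\subseteq\cP_s$.
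\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Proposition~\ref{prop:key} shows that (i) implies (iv). The remaining implications follow familiar lines~\cite{brockett,fk,ckt}.

\smallskip
\noindent\emph{(iv) implies (ii).} Take $V=\cO$. By the Leibniz rule, $V^2$ is invariant under every $\cL_j$, and hence under $\cA$.

\smallskip
\noindent\emph{(ii) implies (i).} For $g,h\in V$, the polynomial
\[
\Gamma(g,h):=\sum_{j=1}^r\cL_jg\,\cL_jh=\cA(gh)-g\,\cA h-h\,\cA g
\]
lies in $V^2$. The product rule for $\cA$ then shows that every $V^k$ is $\cA$-invariant. Since $\cP_k\subseteq V^k$, the moment equations close at every order.

Let $\rho$ be the sum of the squares of a basis of $V$ that contains $1,x_1,\ldots,x_n$. Every element of $V^{2k}$ is bounded by a multiple of $\rho^k$, so $\cA\rho^k\le c_k\rho^k$ for some $c_k>0$. If $\tau$ is the exit time from a ball, It\^o's formula gives
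\[
\E_\xi\,\rho^k(x(t\wedge\tau))\le e^{c_kt}\rho^k(\xi).
\]
Let the radius tend to infinity. Since $\rho\ge1+|x|^2$, there is no explosion, and the moments are finite by Fatou's lemma.

\smallskip
\noindent\emph{(iv) implies (iii).} Complete $1,x_1,\ldots,x_n$ to a basis of $\cO$ with $p_1,\ldots,p_m$, and put $z:=(x,p(x))$. Then $\cL_jz=A_jz+D_j$ for constant $A_j$ and $D_j$. Thus $z(x(t))$ solves~\eqref{eq:lin} up to the explosion time of $x(t)$. Solutions of~\eqref{eq:lin} are unique and global, so this time is infinite.

\smallskip
\noindent\emph{(iii) implies (i).} Solutions of~\eqref{eq:lin} have finite moments, and its generator preserves the polynomials in $z$ of degree at most $\nu$. For $h\in\cP_\nu$, the function $\E_\xi h(x(t))$ is therefore an output of a finite linear system independent of $\xi$. The observation after Definition~\ref{def:closed} gives closure at order $\nu$.
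\end{proof}

\begin{remark}
Suppose that the moments are finite and that $\cA\cP_\nu\subseteq\cP_\nu$ for a single $\nu\ge2$. Then $\sum_{j\ge1}f_{j,i}^2=\Gamma(x_i,x_i)$ has degree at most $\nu+1$. Proposition~\ref{prop:key} applies with $s=e=\lceil\nu/2\rceil$, so the system is super-linearizable. This fails for $\nu=1$. The It\^o system $dx_1=0$, $dx_2=x_1x_2\,dW$ has finite moments and $\cA\cP_1=0$, but $\cA^kx_2^2=x_1^{2k}x_2^2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We first restate the cycle condition, following~\cite{bc}. A product of nonzero polynomials is constant only if each factor is constant. An edge lies on a cycle exactly when its ends lie in the same strongly connected component. We can order the components so that no edge goes backward. The cycle condition thus holds if and only if the variables can be grouped into blocks $x^1,\ldots,x^\ell$ with
\begin{equation}\label{eq:cascade}
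\cL_jx^k=A_{jk}\,x^k+b_{jk}(x^1,\ldots,x^{k-1})\qquad\text{for all }j,k,
\end{equation}
where the $A_{jk}$ are constant matrices and the $b_{jk}$ are polynomial. We call such a system a \emph{cascade}.

Next, suppose that $\cO$ is finite-dimensional, and consider the automorphisms of the algebra $\cP$ that preserve $\cO$. They form a real linear algebraic group, namely the stabilizer in $GL(\cO)$ of the kernel of the surjection $\operatorname{Sym}(\cO)\to\cP$. Let $H$ be its identity component in the usual topology. The algebra $\cP$ is the increasing union of the finite-dimensional rational representations $\cO^k$. Each $e^{t\cL_j}$ belongs to $H$, so each $\cL_j$ belongs to the Lie algebra of $H$. Finally, $H$ acts on $\R^n$ by polynomial maps, with $(\gamma h)(x)=h(\gamma^{-1}x)$.

We will use the following classical facts.
\begin{enumerate}
\item[(F1)] \emph{Levi and Iwasawa decompositions}~\cite{mostow,bt}. We have $H=U\rtimes R$, where $U$ is the unipotent radical and $R$ is reductive. Moreover, $R=N_0SK$. Here $K$ is a maximal compact subgroup of $H$, $N_0$ is connected and unipotent, and $S$ is the identity component of a split torus normalizing $N_0$. In a rational representation, $R$ acts completely reducibly, $S$ acts diagonalizably with characters in a fixed lattice, and $N:=UN_0$ acts unipotently.
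\item[(F2)] \emph{Cartan--Malcev--Iwasawa theorem}~\cite{hochschild}. A connected Lie group deformation retracts onto any maximal compact subgroup, and every compact subgroup is conjugate into that subgroup.
\item[(F3)] \emph{Kolchin's theorem.} A group of unipotent operators on a nonzero finite-dimensional space fixes a nonzero vector.
\item[(F4)] \emph{Local slices}~\cite{freudenburg}. If $Y$ is a locally nilpotent derivation of a domain $B\supseteq\R$, then the fraction field of $B$ is purely transcendental over that of $\ker Y$.
\end{enumerate}

The rank condition is assumed at real points only, so it does not directly describe the complex orbits of the group. The next proposition extracts what we need from transitivity on $\R^n$. Its second step is in the spirit of Rosenlicht's work on split solvable groups~\cite{rosenlicht}.

\begin{proposition}\label{prop:inv}
If $H$ acts transitively on $\R^n$, then every $U$-invariant polynomial is constant.
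\end{proposition}

\begin{proof}
\emph{Step 1: $NS$ acts transitively.}
Let $H_0$ be the stabilizer of the origin. Since $H/H_0\cong\R^n$ is contractible, $H_0$ is connected and homotopy equivalent to $H$. Let $K_0$ be a maximal compact subgroup of $H_0$. By (F2), $K_0$ and $K$ are homotopy equivalent compact connected Lie groups, so they have the same dimension. A conjugate of $K_0$ lies in $K$, and hence equals $K$. Thus $K$ fixes a point $x_*$. Since $H=NSK$, we get $NSx_*=\R^n$.

\smallskip
\noindent\emph{Step 2: every $N$-invariant polynomial is constant.}
The algebra $B$ of $N$-invariant polynomials is stable under $S$, so it is spanned by eigenvectors of $S$. If $q\in B$ is an eigenvector with character $\chi$, then
\[
q(\gamma\sigma x_*)=\chi(\sigma)^{-1}q(x_*)\qquad\text{for }\gamma\in N,\ \sigma\in S.
\]
The character is positive because $S$ is connected. By Step 1, the eigenspace is thus spanned by a single polynomial $q_\chi$, which satisfies $q_\chi(x_*)=1$ and is positive on $\R^n$. This normalization gives $q_\chi q_{\chi'}=q_{\chi\chi'}$.

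The characters occurring in $B$ generate a lattice $\Lambda$, of rank $b$ say. The map $\chi\mapsto q_\chi$ extends multiplicatively to $\Lambda$. Let $y_1,\ldots,y_b$ be the images of a basis of $\Lambda$. Each $y_i$ is a quotient of positive polynomials, and together they generate the fraction field of $B$. They are algebraically independent, because distinct monomials in them have distinct characters.

The Lie algebra of $N$ is nilpotent, so it has a basis $Y_1,\ldots,Y_a$ whose initial segments span ideals. Each $Y_{i+1}$ restricts to a locally nilpotent derivation of the common kernel of $Y_1,\ldots,Y_i$ in $\cP$. By repeated use of (F4), the field $\R(x)$ is purely transcendental over the fraction field of $B$. We can therefore complete the $y_i$ so that
\[
\R(x_1,\ldots,x_n)=\R(y_1,\ldots,y_n).
\]
In other words, $y=(y_1,\ldots,y_n)$ has a rational inverse $\psi$ with real coefficients. Suppose that $b\ge1$, and choose $\eta\in\R^n$ in the domain of $\psi$ with $\eta_1<0$. Then $y_1(\psi(\eta))=\eta_1$, although $y_1$ is positive on $\R^n$. Hence $b=0$ and $B=\R$.

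\smallskip
\noindent\emph{Step 3.}
The space of $U$-invariant polynomials is stable under $R$. By complete reducibility, it equals $\R\oplus M$ for an $R$-stable subspace $M$. If $M\ne0$, then (F3) gives a nonzero element of $M$ fixed by $N_0$. This is a nonconstant $N$-invariant polynomial, contrary to Step 2.
\end{proof}

We now construct the coordinates one block at a time. The independence argument is modeled on the Kolchin--Ostrowski theorem~\cite{kolchin}.

\begin{proposition}\label{prop:coord}
If every $U$-invariant polynomial is constant, then system~\eqref{eq:sys} is a cascade after a polynomial change of coordinates.
\end{proposition}

\begin{proof}
Suppose that we have found vectors of polynomials $z^1,\ldots,z^{k-1}$ whose entries are algebraically independent and generate an $H$-stable subalgebra $B$. We start with $k=1$ and $B=\R$.

If $B\ne\cP$, then by (F3) the space of $U$-fixed vectors in $\cP/B$ is nonzero. It is $H$-stable because $U$ is normal. Choose a nonzero finite-dimensional $H$-stable subspace of it, and let $z^k=(p_1,\ldots,p_a)$ lift a basis of this subspace to $\cP$. The algebra $B[z^k]$ is $H$-stable, and
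\begin{equation}\label{eq:block}
\cL_jz^k=A_{jk}z^k+b_{jk},
\end{equation}
where $A_{jk}$ is constant and $b_{jk}$ has entries in $B$.

We claim that $p_1,\ldots,p_a$ are algebraically independent over $B$. Take indeterminates $X_1,\ldots,X_a$, and extend the action of $U$ from $B$ to $B[X]$ by
\[
\gamma X_i:=X_i+(\gamma p_i-p_i).
\]
This makes sense because $\gamma p_i-p_i\in B$. The action commutes with each $\partial/\partial X_i$ and with the evaluation $X_i\mapsto p_i$. Let $I$ be the kernel of the evaluation. Suppose that $I\ne0$, and let $\kappa\ge1$ be the least degree in $X$ of a nonzero element of $I$.

The leading forms of the elements of $I$ of degree $\kappa$, together with zero, form a vector space. This space is stable under the action of $U$ on coefficients. By (F3), some $F\in I$ of degree $\kappa$ has a leading form with $U$-invariant coefficients. For $\gamma\in U$, the element $\gamma F-F$ of $I$ has degree less than $\kappa$, so it vanishes. Hence $F$ is $U$-invariant, and so are its partial derivatives.

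By hypothesis, the value of $\partial F/\partial X_i$ at $(p_1,\ldots,p_a)$ is a constant $c_i$. Then $\partial F/\partial X_i-c_i$ lies in $I$ and has degree less than $\kappa$, so it also vanishes. It follows that $F=\sum_ic_iX_i+b$, where $b\in B$ and the $c_i$ are not all zero. This contradicts the linear independence of the $p_i$ modulo $B$, and the claim follows.

Each new block raises the transcendence degree, so we reach $B=\cP$ after $\ell\le n$ steps. The entries of $z=(z^1,\ldots,z^\ell)$ are then algebraically independent generators of $\cP$. Thus $z$ is a polynomial change of coordinates, and by~\eqref{eq:block} the system is a cascade in these coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the system has closed moments. By Theorem~\ref{thm:path}, $\cO$ is finite-dimensional, so $H$ is defined. By the rank condition, every orbit of $H$ is open. Since $\R^n$ is connected, there is only one orbit. Propositions~\ref{prop:inv} and~\ref{prop:coord} now give the coordinates.

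Conversely, suppose that the system is a cascade in polynomial coordinates $z$. Let $c\ge1$ bound the degrees of the $b_{jk}$ in $z$, and give the entries of $z^k$ the weight $c^{k-1}$. No $\cL_j$ raises the weighted degree, and the $x_i$ are polynomials in $z$. Hence $\cO$ is finite-dimensional, and Theorem~\ref{thm:path} applies. This direction does not use the rank condition.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mult} and~\ref{thm:add}}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
The noise only adds self-loops of constant weight to the WDG of $f$. The cycle condition is therefore sufficient, by the preceding paragraph.

Suppose that the system has closed moments, so that $H$ is defined. For $h\ne0$, set $\delta(h):=\max_{\gamma\in H}\deg(\gamma h)$. The coefficients of $\gamma h$ are analytic on the connected group $H$, so the maximum is attained on a dense open set. Consequently, $\delta(gh)=\delta(g)+\delta(h)$.

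Put $w_i:=\delta(x_i)\ge1$. The polynomials with $\delta\le w_i$, together with zero, form a finite-dimensional $H$-stable space. This space is invariant under $\cL_0$, so it contains the $i$th entry of $f$. It is invariant under every $x_k\,\partial/\partial x_k$, so it is spanned by monomials. Every monomial $x^\alpha$ in the $i$th entry of $f$ thus satisfies $\sum_k\alpha_kw_k\le w_i$.

An edge from $v_k$ to $v_i$ therefore requires $w_k\le w_i$. If equality holds, the only monomial of that entry involving $x_k$ is $x_k$ itself, and the edge has constant weight. Along a cycle, equality holds on every edge.
\end{proof}

The nilpotent algebra in the next proof is the one that appears in the Hassett--Tschinkel correspondence~\cite{ht}.

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Since $\Sigma$ has rank $n$, the rank condition holds everywhere, and $\cL_1,\ldots,\cL_r$ span the derivations $\partial_v$, $v\in\R^n$.

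\smallskip
\noindent\emph{Necessity.}
Theorem~\ref{thm:main} gives coordinates $z$ with
\[
\cL_0z=F(z),\qquad\partial_vz=F_v(z),
\]
where $F$ and the $F_v$ are of the form~\eqref{eq:cascade} with common blocks. Denote the diagonal blocks of their Jacobian matrices $DF$ and $DF_v$ by $A_k$ and $C_k(v)$. The map $C_k$ is linear. Let $J:=\partial z/\partial x$. After a linear change of $x$, we may assume that $J(0)$ is the identity, and we split $x$ in the same way as $z$.

Differentiation gives $\partial_vJ=DF_v(z)\,J$. Solving this equation along the ray through $v$, we find that $J$ is block lower triangular, with diagonal blocks
\[
J_k(x)=e^{C_k(x)},\qquad\partial_vJ_k=C_k(v)J_k .
\]
In particular, $z^k$ and $J_k$ depend only on $x^1,\ldots,x^k$, which gives (a). Since $J_k$ is polynomial, $C_k(x)$ is nilpotent. The symmetry of $\partial_u\partial_vJ_k(0)=C_k(v)C_k(u)$ completes (b). For $u,v\in\R^{n_k}$, the symmetry of $\partial_u\partial_vz^k(0)=C_k(u)v$ gives (c).

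From $Jf=F(z)$, we see that $f^k$ depends only on $x^1,\ldots,x^k$. Differentiating the $k$th block of this identity with respect to $x^k$ yields
\begin{equation}\label{eq:twist2}
C_k(f)\,J_k+J_k\,\frac{\partial f^k}{\partial x^k}=A_kJ_k .
\end{equation}
Since $C_k(f)$ commutes with $J_k$, this is~\eqref{eq:twist}.

\smallskip
\noindent\emph{Sufficiency.}
On $\R^{n_k}$, define $u*v:=C_k(u)v$. By (b) and (c), this product is commutative and associative, and any product of $n_k+1$ elements vanishes. Write $C_k(x)=C_k'+C_k(x^k)$, where $C_k'$ depends only on the earlier blocks, and set
\[
z^k:=\int_0^1e^{C_k'+\tau C_k(x^k)}\,x^k\,d\tau
=e^{C_k'}\sum_{i=1}^{n_k}\frac{(x^k)^{*i}}{i!}.
\]
The first expression shows that $\deg z^k\le n_k$. The second is inverted by the logarithm:
\begin{equation}\label{eq:inverse}
x^k=\sum_{i=1}^{n_k}\frac{(-1)^{i-1}}{i}\big(e^{-C_k'}z^k\big)^{*i}.
\end{equation}
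By induction, $z^1,\ldots,z^k$ generate the same algebra as $x^1,\ldots,x^k$. Thus $z$ is a polynomial change of coordinates of degree at most $n$.

We have $J_k:=\partial z^k/\partial x^k=e^{C_k(x)}$, so~\eqref{eq:twist} gives~\eqref{eq:twist2}. It follows that the vectors
\begin{equation}\label{eq:rem}
\partial_vz^k-C_k(v)z^k\qquad\text{and}\qquad\cL_0z^k-A_kz^k
\end{equation}
have zero derivative with respect to $x^k$. They do not involve later blocks either, so they are polynomials in $x^1,\ldots,x^{k-1}$. The system is a cascade in the coordinates $z$, and hence has closed moments.

\smallskip
\noindent\emph{The degree bound.}
Put $\omega_0:=1$ and
\[
w_k:=(d+n_k-1)\,\omega_{k-1},\qquad\omega_k:=n_k(d+2n_k-2)\,\omega_{k-1}.
\]
Give the entries of $z^k$ the weight $w_k$. The matrix $e^{-C_k'}$ has degree at most $n_k-1$ in the earlier blocks of $x$. By~\eqref{eq:inverse} and induction, the entries of $x^1,\ldots,x^k$ have weighted degree at most $\omega_k$.

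The vectors~\eqref{eq:rem} have degree at most $d+n_k-1$ in $x$, and hence weighted degree at most $w_k$. So no $\cL_j$ raises the weighted degree, and the elements of $\cO$ have weighted degree at most $\omega_\ell$. Since $\deg z^k\le w_k$, their degree in $x$ is also at most $\omega_\ell$.

It remains to check that $a(d+2a-2)\le(d+1)^a$ for integers $a\ge1$ and $d\ge2$. This is immediate for $a=1,2$, and thereafter each increment of $a$ multiplies the left side by at most $9/4$. Hence $\omega_\ell\le(d+1)^n$.
\end{proof}

\subsection{Algorithm for Exact Moment Closure}

Theorem~\ref{thm:add} turns the computation of $\cO$ into a finite test for additive noise of rank $n$. The answer does not depend on $\Sigma$.

\medskip
\noindent\textbf{Input:} A polynomial drift $f$ of degree at most $d$, where $d\ge2$, with coefficients that allow exact arithmetic.

\smallskip
\noindent\emph{Step 1:} Set $V:=\cP_1$.

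\smallskip
\noindent\emph{Step 2:} Compute $V':=V+\cL_0V+\sum_{i=1}^n\frac{\partial}{\partial x_i}V$.

\smallskip
\noindent\emph{Step 3:} If $V'$ contains a polynomial of degree greater than $(d+1)^n$, stop and report that the system does not have closed moments. Otherwise, if $V'\ne V$, set $V:=V'$ and return to Step 2.

\smallskip
\noindent\textbf{Output:} A basis $1,x_1,\ldots,x_n,p_1,\ldots,p_m$ of $V=\cO$. The $p_i$ super-linearize the system, and $V^\nu$ closes the moment equations at order $\nu$.

\medskip
Every space computed lies in $\cO$, so both outcomes are correct by Theorems~\ref{thm:path} and~\ref{thm:add}. The dimension of $V$ increases at each return to Step 2, so there are at most $\dim\cP_{(d+1)^n}$ iterations.

\begin{remark}
Exponential growth of the degree bound in $n$ cannot be avoided. For $f=(0,x_1^d,\ldots,x_{n-1}^d)$, the flow has degree $d^{n-1}$ in the initial state, and its entries belong to $\cO$.
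\end{remark}

We run the algorithm on Example~\ref{ex:main}. The first iteration adds $p_1:=x_2+x_1^2$ and $p_2:=x_1p_1$. The second adds $p_3:=p_1^2$, and the third adds nothing. The resulting super-linearization of~\eqref{eq:ex} is
\[
\begin{cases}
dx_1=p_1\,dt+dW_1,\\
dx_2=-2p_2\,dt+dW_2,\\
dp_1=2x_1\circ dW_1+dW_2,\\
dp_2=p_3\,dt+(3p_1-2x_2)\circ dW_1+x_1\circ dW_2,\\
dp_3=4p_2\circ dW_1+2p_1\circ dW_2.
\end{cases}
\]
In the terms of Theorem~\ref{thm:add}, there is a single block, with
\[
A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
C_1(x)=\begin{bmatrix}0&0\\2x_1&0\end{bmatrix}.
\]
The procedure of~\cite{feng}, which adjoins one monomial at a time, does not terminate on $x_1$ for this system, because $\cA x_1^k$ contains $x_1^{k+1}$ for every $k\ge1$.

\section{Summary and Outlook}\label{sec:summary}

For stochastic equations on $\R^n$ with polynomial drift and noise vector fields, we have shown that finite moments that close at every order occur exactly for super-linearizable systems. When the rank condition holds everywhere, these are the systems that satisfy the cycle condition of~\cite{bc} in suitable polynomial coordinates. For nondegenerate additive noise, they are described by~\eqref{eq:twist} and can be recognized in finitely many steps.

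Three questions remain. First, finiteness of the moments is part of Definition~\ref{def:closed}. It follows from item (ii) of Theorem~\ref{thm:path}, but we do not know whether it follows merely from closure of the moment equations at every order. Second, we do not know whether finite moments and closure at order two, with auxiliary polynomials of arbitrary degree, already imply super-linearizability. Third, Proposition~\ref{prop:key} uses the fact that the noise vector fields themselves are polynomial. It does not apply to square-root diffusions or to stochastic reaction networks, for which a converse to the results of~\cite{ckt,ss} would need a further argument.

\end{document}
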